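# Tikhonov Regularized Poisson Likelihood Estimation: Sharp Stability Estimates Uniform in the Blur

Claude

*Autonomous unpublished manuscript*

Bardsley and Laobeul state that nonnegatively constrained, Tikhonov regularized Poisson likelihood estimates are stable in $L^p$ when the data are perturbed in $L^\infty$ and the operator is perturbed in the $L^1$ operator norm. We determine how far this can be made quantitative with constants that do not depend on the blur. Fix the regularization parameter $\alpha$, let $\omega>\alpha$ bound the Hessian weights of the likelihood at the minimizer, and define $p_+>2$ by
$$\max_{0\le t\le1}\frac{t-t^{p_+-1}}{1+t^{p_+}}=\sqrt{\alpha/\omega}.$$
We assume bounded nonnegative data, a background $b>0$, and a nonnegative kernel whose row and column integrals are at most one. Then, in $L^p$ with $p<\infty$, the estimate depends on the data with Hölder exponent $\min\{1,p_+/p\}$ and on the operator with exponent $\min\{1/p,1-1/p_+\}$, apart from a logarithm at each transition point. For $\omega<1/b$ all of these orders are attained, logarithms included. The examples use a flat image and Fourier optics point spread functions that vary with the size of the perturbation. For flat $N\times N$ images, the worst amplification of data errors in the maximum norm, over all doubly stochastic matrices, has exact order $N^{2/p_+}$.

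**Keywords:** regularization, maximum likelihood estimation, image reconstruction, stability, Markov operators.

**AMS Subject Classification:** 65J22, 65F22, 47A12.

## 1 Introduction

In image deblurring one estimates a nonnegative object $u_{\rm exact}$ from a noisy record $z$ of $Au_{\rm exact}$. A CCD camera contributes Poisson counting noise, a background of mean $\gamma$, and readout noise of variance $\sigma^2$. Following [11], one treats $f=z+\sigma^2$ as Poisson data with mean $Au_{\rm exact}+b$, where $b=\gamma+\sigma^2>0$. The Tikhonov regularized estimate $u_\alpha$ is the minimizer of
$$T_\alpha(u)=\int_\Omega\big(Au+b-f\log(Au+b)\big)\,dx+\frac\alpha2\|u\|_2^2\tag{1}$$
over $\mathcal C=\{u\in L^2(\Omega)\mid u\ge0\}$. We normalize $|\Omega|=1$.

Neither $f$ nor $A$ is known exactly. According to [3, Corollary 2.6], for fixed $\alpha$ the minimizers converge in $L^p(\Omega)$ when the data converge uniformly and the operators converge in the $L^1(\Omega)$ operator norm. No rate is given. The argument there also uses the assertion that bounded subsets of $L^2$ are bounded in every $L^p$, which fails for $p>2$, so we do not rely on it.

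Our objective is to find the best rates that hold for all blurs at once. By a *blur* we mean an operator $Au(x)=\int_\Omega a(x,\xi)u(\xi)\,d\xi$ with
$$a\ge0,\qquad \int_\Omega a(x,\xi)\,d\xi\le1,\qquad\int_\Omega a(x,\xi)\,dx\le1.\tag{2}$$
Convolution with any normalized point spread function (PSF) is a blur. We assume that
$$0\le f\le K,\qquad \frac{f}{(Au_\alpha+b)^2}\le\omega.\tag{3}$$
The quotient in (3) is the weight in the Hessian of the likelihood term, and $\omega=K/b^2$ is always admissible. We write $\tilde u_\alpha$ for the estimate obtained from data $\tilde f\ge0$ and an operator $\tilde A$ with nonnegative kernel, where
$$\|\tilde f-f\|_\infty\le\delta\le1,\qquad\|\tilde A-A\|_{L^1\to L^1}\le\epsilon\le1.\tag{4}$$

The answer involves the constant
$$M_p=\max_{0\le t\le1}\frac{|t-t^{p-1}|}{1+t^p},\qquad1<p<\infty.\tag{5}$$
If $\alpha<\omega$, the equation
$$M_p=k\overset{\rm def}{=}\sqrt{\alpha/\omega}\tag{6}$$
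has two solutions $p_-<2<p_+$, and they are conjugate exponents. Put
$$\Phi_p(\delta)=\begin{cases}\delta,&p<p_+,\\ \delta|\log\delta|^{1/p},&p=p_+,\\ \delta^{p_+/p},&p>p_+,\end{cases}\qquad
\Psi_p(\epsilon)=\begin{cases}\epsilon^{1/p_-},&p<p_-,\\ (\epsilon|\log\epsilon|)^{1/p},&p=p_-,\\ \epsilon^{1/p},&p>p_-,\end{cases}\tag{7}$$
with $\Phi_p(0)=\Psi_p(0)=0$.

We prove that $\|\tilde u_\alpha-u_\alpha\|_p$ is $O(\Phi_p(\delta))$ for perturbations of the data and $O(\Psi_p(\epsilon))$ for perturbations of the operator, uniformly under (2) and (3). For every $\omega\in(\alpha,1/b)$ and sufficiently large $K$, we prove matching lower bounds for all $1\le p\le\infty$. In particular, in this range there is no uniform modulus of continuity in $L^\infty$. The lower bounds hold within the periodic form of the Fourier optics model used in [3]. The PSF depends on $\delta$ or $\epsilon$, and the operator perturbation has rank one.

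Earlier work on Poisson likelihood regularization gives qualitative stability [2], or convergence rates as $\alpha\to0$ in the Bregman distance of the penalty [13], which here is an $L^2$ distance. For fixed $\alpha$, strong convexity and boundedness of the minimizers yield the powers in (7) with $p_\pm$ replaced by $2$. The closest negative result that we know is that of Alaifari, Alberti and Gauksson [1], who show that linear Tikhonov regularization need not map $L^2$ into $L^\infty$. We have not found the threshold (6) in the literature, even for the linear method.

Several ingredients come from elsewhere. The number $M_p$ is the numerical radius of a quarter turn of the real space $\ell_p^2$; see [8]. Reducing an $L^p$ estimate for a Markov operator to a two-point inequality is the method of Liskevich and Perelmuter [7]; see also [5]. It is known that spectra of Markov operators and of convolutions with measures can depend on $p$ [6, 10], and uniform inversion bounds for measures are studied in [9]. Our use of random translates follows Stein [12].

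The upper bounds are proved in Section 2 and the lower bounds in Section 3. Section 4 contains conclusions.

## 2 Theoretical Analysis

We first collect some notation and elementary facts. In this section $\Omega$ can be any probability space, including a finite set of pixels. Constants $c,C>0$ may change from line to line. They never depend on $\Omega$, $A$, $\delta$ or $\epsilon$.

The substitution $t=e^{-2s/p}$ in (5) gives
$$M_p=\max_{s\ge0}\frac{\sinh(|1-2/p|\,s)}{\cosh s}.\tag{8}$$
Thus $M_p$ is a continuous, strictly increasing function of $|1-2/p|$ with range $[0,1)$. This justifies the definition of $p_\pm$.

For $1<q<\infty$ we use the Lorentz quantities
$$\|v\|_{q,\infty}=\sup_{\lambda>0}\lambda\,|\{|v|>\lambda\}|^{1/q},\qquad\|e\|_{q,1}=\int_0^\infty|\{|e|>\lambda\}|^{1/q}\,d\lambda.$$
The first is equivalent to a norm. Since $\int_E|v|^{q-1}\le q\|v\|_{q,\infty}^{q-1}|E|^{1/q}$ for every measurable $E$,
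$$\int_\Omega|v|^{q-1}|e|\le q\,\|v\|_{q,\infty}^{q-1}\|e\|_{q,1}.\tag{9}$$
If $|e|\le s+e_1$, where $s\ge0$ is constant and $0\le e_1\le L$, then Hölder's inequality gives
$$\max\{\|e\|_q,\|e\|_{q,1}\}\le s+L^{1-1/q}\|e_1\|_1^{1/q}.\tag{10}$$
Finally, a blur and its adjoint are contractions on every $L^p$, and $(Av)^2\le A(v^2)$.

### 2.1 An A Priori Estimate

The difference of two minimizers will satisfy the system in the next theorem. The factor $\chi$ comes from the constraint, and $\vartheta$ from the curvature of the likelihood.

**THEOREM 2.1** *Let $A$ be a blur, and let $k>0$, $\beta\ge0$, $L\ge1$ and $1<q<\infty$. Suppose that $v,\zeta,e$ are bounded, that $|v|\le L$, and that*
$$kv=\chi\,(A^*\zeta+e),\qquad k\zeta=-\vartheta\,Av,\tag{11}$$
*where $0\le\chi\le1$ and $0\le\vartheta\le1+\beta|\zeta|$. Then, with $C=C(q,k,\beta,L)$,*

(i) *$\|v\|_q\le C\|e\|_q$ if $M_q<k$;*

(ii) *$\|v\|_{q,\infty}\le C\|e\|_{q,1}$ if $M_q=k$.*

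*Proof* We test (11) with a modified power function. For $0<\eta\le1$ and $\lambda>0$, let $Z=[\lambda/2,4\lambda]\cup[\eta,\infty)$. Define
$$\mu(s)=s^{q-2}\exp\Big(-(q-2)\int_{Z\cap(0,s)}\frac{d\tau}\tau\Big)\quad(s>0),\qquad\psi(s)=s\mu(|s|),\qquad G(s)=s\psi(s),$$
with $\psi(0)=0$. Then $\mu$ is constant on each component of $Z$, and $\psi$ is increasing. Moreover,
$$c|s|^q\le G(s)\le C|s|^q.\tag{12}$$
For $|s|\le2\eta$ the constants in (12) depend only on $q$. For $|s|\le L$ they depend only on $q,\eta,L$. In neither case do they depend on $\lambda$.

Put $\Theta(0)=0$ and, for $s\ne0$,
$$\Theta(s)=\sup_{t\in\mathbb R}\frac{|\psi(s)t-\psi(t)s|}{G(s)+G(t)}.$$
We claim that
$$\Theta(s)\le M_q,\qquad|s|\Theta(s)\le\min\{|s|,\eta\},\qquad\Theta(s)\le M_q-c_0\ \text{ if }[|s|/2,2|s|]\subset Z.\tag{13}$$
The last inequality is claimed for $q\ne2$, with $c_0=c_0(q)\in(0,1)$.

It suffices to consider distinct $s,t>0$. Let $\varphi$ be the fraction of the interval between them that lies outside $Z$, measured on the logarithmic scale, and let $p=2+\varphi(q-2)$. Then $\mu(t)/\mu(s)=(t/s)^{p-2}$. The quotient defining $\Theta$ therefore equals
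$$\frac{|\tau-\tau^{p-1}|}{1+\tau^p}\le M_p\le M_q,\qquad\tau=\min\{s/t,t/s\}.$$
This proves the first inequality.

The quotient is also at most $\max\{\tau,\tau^{q-1}\}$. For $q\ne2$, it is therefore at most $M_q/2$ when $\tau\le\tau_0$, for some $\tau_0(q)\in(0,1/2)$. If $\tau>\tau_0$ and $[s/2,2s]\subset Z$, then $1-\varphi\ge\log2/\log(1/\tau_0)$. The third inequality now follows from the strict monotonicity in (8).

For the second inequality only $s>\eta$ needs attention. The numerator then vanishes for $t\ge\eta$. For $t<\eta$ it equals $s|t\mu(\eta)-\psi(t)|\le s\psi(\eta)=(\eta/s)G(s)$. This completes the proof of (13).

By (11), we have pointwise
$$kG(v)\le\psi(v)(A^*\zeta+e),\qquad\frac{kG(\zeta)}{1+\beta|\zeta|}\le-\psi(\zeta)Av.$$
Add these inequalities and integrate. By (2), the terms containing $A$ contribute
$$\iint a(x,\xi)\big[\psi(v(\xi))\zeta(x)-\psi(\zeta(x))v(\xi)\big]\,d\xi\,dx\le\int\Theta(v)G(v)+\int\Theta(\zeta)G(\zeta).$$
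Using the second inequality in (13), we obtain
$$\int(k-\Theta(v))G(v)+\int\frac{k-\Theta(\zeta)-\beta\min\{|\zeta|,\eta\}}{1+\beta|\zeta|}\,G(\zeta)\le C_\eta\int|v|^{q-1}|e|,\tag{14}$$
where $C_\eta$ does not depend on $\lambda$.

For (i), choose $\eta$ with $\beta\eta\le k-M_q$. The second integral in (14) is then nonnegative, and (12) gives $\|v\|_q^q\le C\|v\|_q^{q-1}\|e\|_q$.

For (ii), take $\beta\eta\le c_0/2$ and put
$$I=\|v\|_{q,\infty}^{q-1}\|e\|_{q,1},\qquad W=\sup_{0<\lambda\le\eta}\lambda^q\,|\{\lambda<|\zeta|\le2\lambda\}|.$$
By (12) and (13), the second integrand in (14) is

- nonnegative where $|\zeta|>2\eta$;
- at least $-C_1|\zeta|^{q+1}$ where $|\zeta|\le2\eta$;
- at least $c_1\lambda^q$ where $\lambda<|\zeta|\le2\lambda$, provided $\lambda\le\eta$.

Here $c_1$ and $C_1$ are independent of $\eta$ and $\lambda$. Summing over dyadic intervals gives $\int_{\{|\zeta|\le2\eta\}}|\zeta|^{q+1}\le2^{q+2}\eta W$. The first integral in (14) is nonnegative, so (9) and a supremum over $\lambda\le\eta$ yield
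$$c_1W\le2^{q+2}C_1\eta W+qC_\eta I.$$
Fixing $\eta$ small enough, we get $W\le CI$.

The second integral in (14) is now at least $-CI$ for every $\lambda>0$. Applying (13) to the first integral gives $\lambda^q|\{\lambda<|v|\le2\lambda\}|\le CI$ for every $\lambda>0$. A dyadic sum gives $\|v\|_{q,\infty}^q\le CI$, which is (ii). $\square$

For a blur $A$ we write $Q=(A^*A+k^2)^{-1}$ and $S=QA^*$. Thus $S$ is the linear Tikhonov filter.

**COROLLARY 2.2** (*The Linear Problem*) *Let $A$ be a blur with bounded kernel, and let $e$ be bounded. If $M_q<k$, then $\|Qe\|_q\le C\|e\|_q$. If $M_q=k$, then for every measurable set $E$,*
$$\|Qe\|_{q,\infty}\le C\|e\|_{q,1},\qquad\|S1_E\|_{q,\infty}\le C|E|^{1/q}.\tag{15}$$
*The constants depend only on $q$ and $k$.*

*Proof* The functions $v=kQe$ and $\zeta=-Av/k$ are bounded, since $k^2v=ke-A^*Av$. They satisfy (11) with $\chi=\vartheta=1$. By homogeneity we can apply Theorem 2.1 with $L=1$ and $\beta=0$. For the last estimate, apply (10) to $e=A^*1_E$. $\square$

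### 2.2 Stability of Minimizers

From now on constants may depend on $\alpha,b,K,\omega$ and the exponents involved.

The functional (1) is continuous and strongly convex on $\mathcal C$, so it has a unique minimizer. The likelihood integrand has a bounded derivative with respect to $Au$. Differentiation under the integral shows that the minimizer is characterized by
$$\alpha u_\alpha=(A^*r)_+,\qquad r=\frac f{Au_\alpha+b}-1.\tag{16}$$
The same holds for the perturbed problem, whose residual we call $\tilde r$. Both residuals are bounded by a constant, and $\|\tilde A^*\|_{L^\infty\to L^\infty}\le2$. Hence $0\le u_\alpha,\tilde u_\alpha\le C$.

**THEOREM 2.3** *Assume (2), (3) and (4). Let $k=\sqrt{\alpha/\omega}$ and $v=\tilde u_\alpha-u_\alpha$. Then*
$$\|v\|_q\le C(\delta+\epsilon^{1/q})\ \text{ if }M_q<k,\qquad\|v\|_{q,\infty}\le C(\delta+\epsilon^{1/q})\ \text{ if }M_q=k.$$

*Proof* Put $y=Au_\alpha+b$, $\bar y=A\tilde u_\alpha+b$, $\bar r=f/\bar y-1$, and
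$$\zeta=\frac{\bar r-r}{\sqrt{\alpha\omega}},\qquad e=\frac{\tilde A^*\tilde r-A^*\bar r}{\sqrt{\alpha\omega}}.$$
The difference quotients of $s\mapsto s_+$ lie in $[0,1]$. Subtracting the two versions of (16) therefore gives the first equation in (11). Since $\bar r-r=-fAv/(y\bar y)$, the second equation holds with
$$0\le\vartheta=\frac f{\omega y\bar y}=\frac1\omega\Big(\frac f{y^2}+\frac{\bar r-r}y\Big)\le1+\frac kb|\zeta|.$$
Next, $\sqrt{\alpha\omega}\,e=(\tilde A-A)^*\tilde r+A^*(\tilde r-\bar r)$, and hence
$$|e|\le C(\delta+\epsilon+A^*h),\qquad h=\min\{1,|(\tilde A-A)\tilde u_\alpha|\}.\tag{17}$$
We have $0\le A^*h\le1$ and $\|A^*h\|_1\le C\epsilon$. The result follows from (10) and Theorem 2.1. $\square$

If $\alpha\ge\omega$, the first estimate applies to every $q\in(1,\infty)$. For smaller $\alpha$ we obtain the main result of this section.

**COROLLARY 2.4** (*Stability of Minimizers*) *Assume (2), (3) and (4), with $\alpha<\omega$ and $\delta,\epsilon\le1/2$. Let $1\le p\le\infty$. If one of $\delta,\epsilon$ is zero, or if $p\ne p_\pm$, then*
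$$\|\tilde u_\alpha-u_\alpha\|_p\le C\big(\Phi_p(\delta)+\Psi_p(\epsilon)\big).$$

*Proof* For $p=\infty$ this is the boundedness of the minimizers. Let $p<\infty$. If $\|v\|_{q,\infty}\le Cs$, then
$$\|v\|_p^p\le C\int_0^C\lambda^{p-1}\min\{1,(s/\lambda)^q\}\,d\lambda.$$
Thus, for small $s$, $\|v\|_p$ is $O(s)$, $O(s|\log s|^{1/p})$ or $O(s^{q/p})$ according as $p<q$, $p=q$ or $p>q$.

Apply Theorem 2.3 with $q=p_+$ if $\epsilon=0$, and with $q=p_-$ if $\delta=0$. For simultaneous perturbations use $q=p_-$, $q=p$ or $q=p_+$ according as $p<p_-$, $p_-<p<p_+$ or $p>p_+$. $\square$

For a single bounded kernel and $\epsilon=0$, (11) gives $\|v\|_\infty\le C(\|a\|_\infty\|v\|_1+\delta)\le C(1+\|a\|_\infty)\delta$. Bounded kernels that show the sharpness of $\Phi_p$ for $p\ge p_+$ must therefore vary with $\delta$.

## 3 Extremal Examples

We now construct blurs for which Corollary 2.4 cannot be improved. Assume that $\alpha b<1$, and take a flat object $u_{\rm exact}\equiv U>0$ with exact data $f\equiv U+b$. All unperturbed blurs below satisfy $A1=A^*1=1$. By (16), $u_\alpha$ is then a constant $u_0>0$, and (3) holds with $K=U+b$, where
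$$(u_0+b)(1+\alpha u_0)=U+b,\qquad\omega=\frac f{(u_0+b)^2}=\frac{1+\alpha u_0}{u_0+b}.\tag{18}$$
As $U$ ranges over $(0,\infty)$, $\omega$ ranges over $(\alpha,1/b)$. We fix $U$ and define $k$ and $p_\pm$ by (6).

### 3.1 Preliminaries

Let $X$ be a finite set with normalized counting measure, partitioned into nonempty *levels* $E_0,\dots,E_D$. Let $P$ be a symmetric stochastic matrix on $X$. Suppose that it moves each point of $E_j$ to $E_{j-1}$ with probability $\theta_j$, and to $E_{j+1}$ with probability $1-\theta_j$. Here $\theta_0=0$, $\theta_D=1$, and $\theta_j<1$ for $j<D$. Define
$$t_0=k,\qquad t_j=\frac{k+\theta_j/t_{j-1}}{1-\theta_j}\quad(1\le j<D).\tag{19}$$
For the blur $P$ we have $S=P(P^2+k^2)^{-1}$. The symbol $\asymp$ denotes two-sided bounds with constants depending only on $k$.

**LEMMA 3.1** *Let $l<j$ with $j-l$ odd. Then*
$$|S1_{E_j}|\asymp\frac1{t_l\cdots t_{j-1}}\ \text{ on }E_l,\qquad|S1_{E_l}|\asymp\frac{|E_l|}{|E_j|}\,\frac1{t_l\cdots t_{j-1}}\ \text{ on }E_j.$$

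*Proof* The function $h=(P-ik)^{-1}1_{E_j}=S1_{E_j}+ikQ1_{E_j}$ takes a constant value $h_l$ on each level $E_l$. Since $P^2$ preserves the parity of the level, $S1_{E_j}$ vanishes on levels with the parity of $j$, and $Q1_{E_j}$ vanishes on the others. Pairing with $1_{E_j}$ and using $0\le P^2\le1$ in the operator sense gives $k/(1+k^2)\le|h_j|\le1/k$.

For $l<j$ we have $(1-\theta_l)h_{l+1}+\theta_lh_{l-1}=ikh_l$. By induction from $l=0$, this gives $h_{l+1}=it_lh_l$, and the first estimate follows. The second follows from the symmetry of $S$. $\square$

Let $t\in(0,1)$ attain the maximum in (5) for $p=p_+$, and put $\theta=t^{p_+}/(1+t^{p_+})<1/2$. Equation (6) says that
$$t=\frac{k+\theta/t}{1-\theta}.$$
Thus $t$ is the fixed point of (19) when $\theta_j=\theta$. Both $t$ and all the $t_j$ are at least $k$. For $s\ge k$, the derivative of $\log(k+\theta/s)$ with respect to $\log s$ has modulus at most $(1+k^2)^{-1}$. Consequently, whenever $\theta_j\le1/2$,
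$$\Big|\log\frac{t_j}t\Big|\le\frac1{1+k^2}\Big|\log\frac{t_{j-1}}t\Big|+C|\theta_j-\theta|.\tag{20}$$

### 3.2 A Blur on the Discrete Cube

We treat the two critical exponents together. Given $\Lambda>1$, set
$$\mathcal I=[1,\Lambda],\ \ \rho=1\quad\text{if }q=p_+;\qquad\mathcal I=[1/\Lambda,1],\ \ \rho=\Lambda^{-q}\quad\text{if }q=p_-.$$
In both cases $\rho\lambda^{-q}\le1$ for $\lambda\in\mathcal I$.

**LEMMA 3.2** *There is $c=c(k)>0$ with the following property. For $q\in\{p_-,p_+\}$ and $\Lambda>1$, there are integers $m\le m'$ and a function $g$ on $\{\pm1\}^{m'}$ such that*
$$0\le g\le1,\qquad\int g\le\rho,\qquad|\{|Sg|>c\lambda\}|\ge c\rho\lambda^{-q}\quad(\lambda\in\mathcal I).\tag{21}$$
*Here the blur $P$ reverses one of the first $m$ coordinates, chosen uniformly.*

*Proof* First take $X=\{\pm1\}^m$, and let $E_j$ consist of the points with $j$ negative coordinates. Then $\theta_j=j/m$. Put $J=\lfloor\theta m\rfloor$. For each fixed $l\ge0$, iteration of (20) gives $t_{J-l}\to t$ as $m\to\infty$. Also,
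$$\frac{|E_{J-l-1}|}{|E_{J-l}|}\to\frac\theta{1-\theta}=t^{p_+}.$$
Fix an integer $d$. For sufficiently large $m$ and all odd $l\le d$, Lemma 3.1 shows that

- $|S1_{E_J}|\asymp t^{-l}$ on $E_{J-l}$, which has measure $\asymp t^{lp_+}|E_J|$;
- $|S1_{E_{J-d}}|\asymp t^{l(p_+-1)}$ on $E_{J-d+l}$, which has measure $\asymp t^{-lp_+}|E_{J-d}|$.

Let $E=E_J$ if $q=p_+$, and $E=E_{J-d}$ if $q=p_-=p_+/(p_+-1)$. Taking first $d$ and then $m$ large, we obtain $|E|\le\rho$ and
$$|\{|S1_E|>c_2\lambda\}|\ge c_2|E|\lambda^{-q}\qquad(\lambda\in\mathcal I),\tag{22}$$
where $c_2=c_2(k)\in(0,1)$.

The set $E$ may be very small, so we superpose translates of it. Let $n=\lceil\rho/|E|\rceil$, so that $\rho\le n|E|\le2\rho$. Consider the cube $X\times(X\times\{\pm1\})^n$, with points $(x,x_1,s_1,\dots,x_n,s_n)$, and let $P$ act on $x$ alone. Writing $xx_i$ for the coordinatewise product, define
$$\Gamma=\sum_{i=1}^n\frac{1+s_i}2\,1_E(xx_i).$$
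Since $P$ commutes with translations, $S\Gamma=\sum_i\frac{1+s_i}2(S1_E)(xx_i)$.

The points $xx_i$ are independent and uniform. By (22), the probability that $|(S1_E)(xx_i)|>c_2\lambda$ for some $i$ is at least $1-\exp(-c_2\rho\lambda^{-q})\ge c_2\rho\lambda^{-q}/2$. For such an $i$, reversing $s_i$ changes $S\Gamma$ by more than $c_2\lambda$. Hence
$$|\{|S\Gamma|>c_2\lambda/2\}|\ge c_2\rho\lambda^{-q}/4\qquad(\lambda\in\mathcal I).$$

It remains to truncate $\Gamma$. For integers $j\ge1$ we have $|\{\Gamma\ge j\}|\le\binom nj|E|^j\le\rho\,2^j/j!$. For an integer $H\ge1$, we have $(\Gamma-H)_+=\sum_{j>H}1_{\{\Gamma\ge j\}}$, so (15) gives
$$\|S(\Gamma-H)_+\|_{q,\infty}\le C\rho^{1/q}\sum_{j>H}(2^j/j!)^{1/q}.$$
Choose $H=H(k)$ so large that $|\{|S(\Gamma-H)_+|>c_2\lambda/4\}|\le c_2\rho\lambda^{-q}/8$ for all $\lambda>0$. Then $g=\min\{\Gamma,H\}/H$ satisfies (21). $\square$

### 3.3 Fourier Optics Point Spread Functions

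Now let $\Omega=\mathbb R^2/\mathbb Z^2$. A *Fourier optics blur* is convolution with
$$a(x)=\frac1{\#B_R}\Big|\sum_{\nu\in B_R}e^{i\phi(\nu)}e^{2\pi i\nu\cdot x}\Big|^2,\qquad B_R=\{\nu\in\mathbb Z^2\mid|\nu|\le R\}.\tag{23}$$
Here $B_R$ is a circular pupil and the real function $\phi$ is the wavefront aberration [4]. The PSF $a$ is smooth and nonnegative, and has integral one.

**THEOREM 3.3** *There is $c=c(k)>0$ such that, for $q\in\{p_-,p_+\}$ and every $\Lambda>1$, (21) holds for some Fourier optics blur and some function $g$ on $\Omega$.*

*Proof* Take $m,m',P,g$ from Lemma 3.2. For an integer $\ell\ge1$, the map
$$\Pi_\ell(x)=\big(\operatorname{sgn}\sin(2\pi2^{\ell j}x_1)\big)_{j=1}^{m'}$$
from $\Omega$ to $\{\pm1\}^{m'}$ preserves measure. Let $h_j=(2^{-\ell j-1},0)$. Translation by $\pm h_j$ reverses the $j$th coordinate of $\Pi_\ell$ and preserves all later ones. It changes each earlier coordinate on a set of measure at most $2^{-\ell}$.

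Divide the pupil into $m$ equal sectors, and set $\phi(\nu)=-2\pi\nu\cdot h_j$ on the $j$th sector. This describes a mirror with $m$ tilted segments. The Fourier coefficients of (23) are
$$\hat a(\nu')=\frac1{\#B_R}\sum_{\nu,\,\nu+\nu'\in B_R}e^{i(\phi(\nu+\nu')-\phi(\nu))}.$$
For fixed $\nu'$, all but $O(R)$ points $\nu\in B_R$ lie in the same sector as $\nu+\nu'$. Hence $\hat a(\nu')\to m^{-1}\sum_{j\le m}e^{-2\pi i\nu'\cdot h_j}$ as $R\to\infty$. Since $|\hat a|\le1$, the operators $A$ and $A^*$ converge strongly on $L^2$ to the averages of the translations by $h_j$ and by $-h_j$, respectively.

Choosing $R=R(\ell)$ large enough, we obtain Fourier optics blurs $A_\ell$ such that
$$\|A_\ell(F\circ\Pi_\ell)-(PF)\circ\Pi_\ell\|_2\to0\qquad(\ell\to\infty)$$
for every function $F$ on the cube, and likewise for $A_\ell^*$.

For $F=(P^2+k^2)^{-1}g$, it follows that $(A_\ell A_\ell^*+k^2)(F\circ\Pi_\ell)-g\circ\Pi_\ell\to0$ in $L^2$. Apply $S_\ell=A_\ell^*(A_\ell A_\ell^*+k^2)^{-1}$, whose $L^2$ norm is at most $1/(2k)$. Since $PF=Sg$, we obtain
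$$\|S_\ell(g\circ\Pi_\ell)-(Sg)\circ\Pi_\ell\|_2\to0.$$
The interval $\mathcal I$ is a compact subset of $(0,\infty)$. By Chebyshev's inequality, $A_\ell$ and $g\circ\Pi_\ell$ therefore satisfy (21), with $c$ halved, for large $\ell$. $\square$

### 3.4 The Lower Bounds

It remains to pass from the linear filter to the constrained Poisson problem. The change in the minimizer is not uniformly small in these examples, so we control the linearization error with the results of Section 2.

**THEOREM 3.4** (*Sharpness*) *Let $\alpha b<1$ and $f\equiv U+b$ with $U>0$. Define $\omega$ by (18), and let $1\le p\le\infty$. There is $c=c(\alpha,b,U,p)>0$ such that the following hold for all sufficiently small $\delta,\epsilon>0$.*

(i) *There are a Fourier optics blur $A=\tilde A$ and data $\tilde f$ with $f\le\tilde f\le f+\delta$ such that $\|\tilde u_\alpha-u_\alpha\|_p\ge c\,\Phi_p(\delta)$.*

(ii) *There are a Fourier optics blur $A$ and a rank one perturbation $\tilde A$, with bounded nonnegative kernel and $\|\tilde A-A\|_{L^1\to L^1}\le\epsilon$, such that for $\tilde f=f$ we have $\|\tilde u_\alpha-u_\alpha\|_p\ge c\,\Psi_p(\epsilon)$.*

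*Proof* Take $A$ and $g$ from Theorem 3.3. For $\delta,\kappa\in[0,1]$, consider
$$\tilde f=f+\delta g,\qquad\tilde Au=Au+\kappa g\int_\Omega u.$$
Then $\|\tilde A-A\|_{L^1\to L^1}\le\kappa\rho$. Until $\kappa$ is fixed below, constants do not depend on it.

Put $v=\tilde u_\alpha-u_0$, $\bar u=\int\tilde u_\alpha$, $y=u_0+b$ and $Y=Av+\kappa\bar ug$. Since $y+Y=\tilde A\tilde u_\alpha+b\ge b$,
$$\tilde r-r=\Big(\frac{\delta g}y-\omega Y\Big)\frac y{y+Y}=\frac{\delta g}y-\omega Y+O(Y^2+\delta^2).$$
The negative part of $\tilde A^*\tilde r$ is bounded and vanishes unless $v=-u_0$, so it is $O(v^2)$. Also $\tilde A^*\tilde r=A^*\tilde r+O(\kappa\rho)$. Thus (16) gives $\alpha v=A^*(\tilde r-r)+O(v^2+\kappa\rho)$. Dividing by $\omega$ and solving for $v$, we find
$$v=\Big(\frac\delta{\omega y}-\kappa\bar u\Big)Sg+Q\mathcal R,\tag{24}$$
where
$$|\mathcal R|\le C\big(v^2+A^*A(v^2)+\kappa^2A^*g+\delta^2+\kappa\rho\big).\tag{25}$$

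For (i), take $\kappa=0$, $q=p_+$ and $\Lambda=1/\delta$. Choose $q_1$ with $\max\{2,p_+/2\}<q_1<p_+$. Corollary 2.4 gives $\|v\|_{2q_1}^{2q_1}\le C\delta^{p_+}$. By (25) and Corollary 2.2, $\|Q\mathcal R\|_{q_1}^{q_1}\le C\delta^{p_+}$. Combining this with (21) and (24), we obtain a constant $c_3>0$ such that
$$|\{|v|>c_3\lambda\}|\ge c\,\delta^{p_+}\lambda^{-p_+}-C\delta^{p_+}\lambda^{-q_1}\qquad(\delta\le\lambda\le1).$$
Since $q_1<p_+$, the second term is at most half the first when $\lambda\le\lambda_0$, where $\lambda_0\in(0,1)$ is independent of $\delta$. Hence, for $\delta\le\lambda_0/2$,
$$\|v\|_\infty\ge c_3\lambda_0,\qquad\|v\|_p^p\ge c\,\delta^{p_+}\int_\delta^{\lambda_0}\lambda^{p-p_+-1}\,d\lambda\quad(p<\infty).$$
This proves (i).

For (ii), take $\delta=0$, $q=p_-<2$, $\rho=\epsilon/\kappa<1$ and $\Lambda=\rho^{-1/q}$. In (17) we now have $h\le C\kappa g$. Theorem 2.1(i), with exponent $2$, therefore gives
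$$\|v\|_2^2\le C(\epsilon^2+\kappa^2\rho)\le C\kappa^2\rho.$$
In particular $\bar u\ge u_0/2$ when $\rho$ is small. By (25), $|\mathcal R|\le C\kappa\rho+e_1$, where $0\le e_1\le C$ and $\|e_1\|_1\le C\kappa^2\rho$. Now (10) and (15) yield
$$\|Q\mathcal R\|_{q,\infty}\le C\big(\kappa\rho+(\kappa^2\rho)^{1/q}\big).$$
By (21) and (24), there is $c_4>0$ such that
$$|\{|v|>c_4\kappa\lambda\}|\ge\big(c-C\kappa^{2-q}-C\rho^{q-1}\big)\rho\lambda^{-q}\qquad(\rho^{1/q}\le\lambda\le1).$$
Fix $\kappa>0$ with $C\kappa^{2-q}\le c/4$. For small $\epsilon$ the factor in parentheses is then at least $c/2$. Hence
$$\|v\|_\infty\ge c_4\kappa,\qquad\|v\|_p^p\ge c\rho\int_{\rho^{1/q}}^1\lambda^{p-q-1}\,d\lambda\quad(p<\infty).$$
Since $\rho$ is a fixed multiple of $\epsilon$, this proves (ii). $\square$

### 3.5 The Discrete Problem

For an $N\times N$ image, the discrete functional of [3] is $N^2$ times (1), with $\Omega$ the set of pixels under normalized counting measure. The $L^2$ estimate allows a data error $\delta$ to change a single pixel by $O(N\delta)$. We now find the correct power of $N$.

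**THEOREM 3.5** (*Amplification in the Maximum Norm*) *Let $\Omega$ consist of $N^2$ pixels, $N\ge2$, and let $\epsilon=0$. Under (2), (3) and (4), with $\alpha<\omega$,*
$$\|\tilde u_\alpha-u_\alpha\|_\infty\le CN^{2/p_+}\delta.$$
*Conversely, take $\alpha b<1$ and flat data, with $\omega$ as in (18). For each $N$ there is a symmetric doubly stochastic matrix such that, for all sufficiently small $\delta$, some $\tilde f$ satisfying (4) gives $\|\tilde u_\alpha-u_\alpha\|_\infty\ge cN^{2/p_+}\delta$. The constants $c$ and $C$ do not depend on $N$.*

*Proof* Each pixel has measure $N^{-2}$, so $\|v\|_\infty\le N^{2/p_+}\|v\|_{p_+,\infty}$. The upper bound follows from Theorem 2.3.

For the converse, put $w_j=\lceil t^{-jp_+}\rceil$ for $0\le j<D$, and $w_{-1}=w_D=0$. Take $D$ maximal subject to $2\sum_jw_j\le N^2$, so that $t^{-D}\asymp N^{2/p_+}$. Choose disjoint levels $E_0,\dots,E_D$, with $n_j=w_{j-1}+w_j$ pixels in $E_j$.

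Let the matrix entry between a pixel of $E_j$ and a pixel of $E_{j+1}$ be $w_j/(n_jn_{j+1})$. Let the matrix act as the identity on unused pixels, and set all other entries to zero. It is symmetric and doubly stochastic.

For $j<D$ we have $\theta_j=w_{j-1}/n_j\le1/2$ and $|\theta_j-\theta|\le Ct^{jp_+}$. Summing (20) gives $\sum_{j<D}|\log(t_j/t)|\le C$. Let $j$ be the odd member of $\{D-1,D\}$, and let $g=1_{E_j}$. Lemma 3.1 with $l=0$ gives
$$\|Sg\|_\infty\ge ct^{-j}\ge cN^{2/p_+}.$$
The derivation of (24) and (25) applies to this matrix, with $\kappa=0$ and $\tilde f=f+\delta g$. For fixed $N$, the upper bound shows that $\mathcal R=O(\delta^2)$. Hence $v=\delta Sg/(\omega y)+O(\delta^2)$, and the result follows. $\square$

## 4 Conclusions

Corollary 2.4 and Theorem 3.4 give the exact orders of stability of the regularized Poisson likelihood estimate, uniformly in the blur, when $\alpha<\omega<1/b$ and $K$ is large enough to admit the flat image in (18). Theorem 3.5 gives the corresponding dependence on the number of pixels. The upper bounds remain valid for $\omega\ge1/b$, but we have not shown that they are sharp there. The matrices in Theorem 3.5 are not claimed to be convolutions.

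The exponents depend only on $\alpha/\omega$. For example, $M_4=1/\sqrt8$. In the range above, uniform Lipschitz dependence on the data in $L^4$ therefore holds if $\alpha>\omega/8$ and fails if $\alpha\le\omega/8$.

As $\alpha/\omega\to0$, formula (8) gives
$$p_+-2\sim\frac{2\sqrt{\alpha/\omega}}{\max_{s>0}(s/\cosh s)}\approx3.02\sqrt{\alpha/\omega}.$$
With the values $\alpha=4\times10^{-6}$ and $b=35$ used in [3], a faint flat image has $p_+\approx2.04$. At such parameter values, any substantial improvement on the exponents given by the $L^2$ theory must use more information about the PSF than its Fourier optics form.
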